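\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}

\newcommand{\A}{\mathbf{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ptime}{\textnormal{\textsf{P}}}
\newcommand{\NP}{\textnormal{\textsf{NP}}}
\newcommand{\coNPpoly}{\textnormal{\textsf{coNP/poly}}}
\newcommand{\CSP}{\textnormal{CSP}}

\begin{document}
\begin{frontmatter}

\title{Solving Infinite-Domain CSPs Beyond Treewidth:\\ Three Model-Theoretic Dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dabrowski, Jonsson, Ordyniak and Osipov [\emph{Artif. Intell.} 317, 2023] showed that decidable constraint satisfaction problems (CSPs) over basic relations with the patchwork property are fixed-parameter tractable in the treewidth of the instance. We determine exactly which base structures admit three other standard kinds of structural algorithm. Let $\A$ be a countable $\omega$-categorical structure with at least two elements, and consider the CSPs of all finite languages that are first-order definable in $\A$.
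(1)~Unless $\Ptime=\NP$, they are all fixed-parameter tractable in the width of a given clique-width expression if and only if $\A$ is \emph{monadically stable}.
(2)~Unless $\NP\subseteq\coNPpoly$, they all have polynomial kernels in the vertex cover number if and only if $\A$ is \emph{stable}.
(3)~Suppose that $\A$ is homogeneous in a finite signature and that its finite substructures are recognisable in polynomial time. Under the Exponential Time Hypothesis (ETH), the CSPs are all solvable in $2^{O(\sqrt n\log n)}$ time on instances with a planar incidence graph if and only if $\A$ is \emph{NIP}. Otherwise, one of them cannot be solved in $2^{o(n/\log n)}$ time on such instances.
We also obtain lower bounds for standard binary calculi. In particular, under the ETH, RCC5 and RCC8 cannot be solved in $2^{o(n/\log n)}$ time on $1$-planar networks, nor in $2^{o(w^2)}\cdot n^{O(1)}$ time on networks of treewidth $w$.
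\end{abstract}

\end{frontmatter}

\section{Introduction}

An instance of the constraint satisfaction problem $\CSP(\Gamma)$ applies relations from a language $\Gamma$ to a set of variables, and asks whether all these constraints can hold at once. In temporal and spatial reasoning the domain is infinite, and $\Gamma$ is defined in a base structure $\A$ of points, intervals or regions. Such problems are typically \NP-hard, so one looks for classes of instances whose shape makes them easier.

The best understood restriction is bounded treewidth. Bodirsky \& Dalmau~\cite{BD} gave polynomial-time algorithms for each fixed treewidth when $\A$ is $\omega$-categorical, and Huang et al.~\cite{HLR} did so for a class of binary calculi. Dabrowski et al.~\cite{DJOO} proved fixed-parameter tractability when the basic relations have the patchwork property~\cite{LM} and a decidable CSP. Their theorem applies to all finite languages over $\A$ at once, and it treats equality constraints, Allen's Interval Algebra and RCC8 alike. They proposed the study of parameters other than treewidth, and they asked whether their $2^{O(w^2)}$ bound for RCC5 and RCC8 is optimal.

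For a finite-domain problem such as $3$-colouring, there are three standard ways of going further. Dense instances can be solved when their clique-width is small~\cite{CMR}. Instances with a small vertex cover can be compressed to a polynomial kernel~\cite{JK}. Planar instances can be solved in subexponential time~\cite{LT}. Unlike the treewidth algorithm, none of these extends to all structures with the patchwork property.

Our main result identifies the structures to which each of them does extend. In every case the answer is one of the dividing lines of Shelah's classification theory~\cite{BS,Shelah}. Let $\A$ be $\omega$-categorical with at least two elements, and let $\Gamma$ range over the finite languages that are first-order definable in $\A$.

\begin{enumerate}
\item If $\A$ is \emph{monadically stable}, then every $\CSP(\Gamma)$ is solvable in $f(k)\cdot n$ time, given a clique-width expression of width $k$ and size $n$. Otherwise, some $\CSP(\Gamma)$ is \NP-hard for a constant $k$.

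\item If $\A$ is \emph{stable}, then every $\CSP(\Gamma)$ has a polynomial kernel in the vertex cover number, and even in the size of a given deletion set to bounded treedepth. Otherwise, some $\CSP(\Gamma)$ has no polynomial kernel in the vertex cover number, unless $\NP\subseteq\coNPpoly$.

\item Assume that $\A$ is homogeneous in a finite signature and that its finite substructures are recognisable in polynomial time. If $\A$ is \emph{NIP}, then every $\CSP(\Gamma)$ is solvable in $2^{O(\sqrt n\log n)}$ time when the incidence graph excludes a fixed minor. Otherwise, some $\CSP(\Gamma)$ has no $2^{o(n/\log n)}$ algorithm on planar instances, unless the Exponential Time Hypothesis (ETH) fails.
\end{enumerate}

Monadic stability implies stability, which implies NIP. Thus the three algorithmic properties, which look unrelated, form a strict hierarchy on the structures covered by all three statements. The last one separates the temporal calculi from the region calculi: in the latter, a cut through $m$ variables can carry about $m^2$ independent bits, and this cancels the benefit of planar separators. We stress that the dichotomies classify base structures. On the hard side they provide one hard language, and other languages over the same structure may be easy.

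Stability has been used in algorithms as a restriction on the \emph{input} graphs~\cite{DEMMPT,FPST}. Here it restricts the space of values. For unrestricted instances, stability of the template does not give a complexity dichotomy~\cite{BBHS}. Some special cases of our lower bounds are implicit in earlier work, namely hardness of Allen's Interval Algebra on dense instances~\cite{BdF} and the lack of a kernel for colouring with unboundedly many colours~\cite{BJK}. Our proofs rely on structure theorems of Baldwin \& Shelah, Lachlan, Bodor, Shelah and Simon, which are stated in Section~\ref{sec:prelim}. We also borrow three techniques: pruning of isomorphic subtrees~\cite{GH}, Helly-type elimination of variables~\cite{JK} (see also~\cite{FPST}), and the counting of types in NIP structures~\cite{Macpherson}.

The article has three parts after the preliminaries. Section~\ref{sec:algorithms} contains the algorithms. Section~\ref{sec:lower} contains the lower bounds, which hold for arbitrary structures. Section~\ref{sec:applications} combines the two and applies the methods to the usual binary calculi.

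\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and refer to Hodges~\cite{Hodges} for basic model theory.

\subsection{Relational Structures}

Throughout, $\A$ is a countable structure with a countable relational signature and a domain $D$ with at least two elements. \emph{Definable} means first-order definable without parameters, where equality may be used. A \emph{language over $\A$} is a finite set of definable relations.

The structure $\A$ is \emph{$\omega$-categorical} if its automorphism group has finitely many orbits on $D^m$ for every $m$. It is \emph{finitely homogeneous} if its signature is finite and every isomorphism between finite substructures extends to an automorphism. Such a structure is $\omega$-categorical, and all its definable relations have quantifier-free definitions.

Finite homogeneity is essentially the setting of~\cite{DJOO}. A finitely homogeneous structure has the patchwork property when the orbits of short tuples are taken as its basic relations~\cite{BR}. Conversely, suppose that finitely many jointly exhaustive and pairwise disjoint relations include equality and have the patchwork property. Then the finite substructures form an amalgamation class. Its Fra\"iss\'e limit is finitely homogeneous and has the same satisfiable quantifier-free formulas.

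\subsection{Dividing Lines}

\begin{definition}
The structure $\A$ is \emph{unstable} if there is a formula $\phi(\bar x,\bar y)$ such that, for every $n$, there are tuples $\bar a_0,\ldots,\bar a_n,\bar b_0,\ldots,\bar b_n$ with
\[
\A\models\phi(\bar a_i,\bar b_j)\iff j\le i.
\]
Otherwise it is \emph{stable}. It is \emph{monadically stable} if every expansion of a model of its theory by unary relations is stable.

It has the \emph{independence property} if there is a formula $\phi(\bar x,\bar y)$ such that, for every finite $0/1$ matrix $M$, there are tuples $\bar a_s,\bar b_t$ with
\[
\A\models\phi(\bar a_s,\bar b_t)\iff M_{st}=1.
\]
Otherwise it is \emph{NIP}.
\end{definition}

For the lower bounds we need witnesses that consist of single elements rather than tuples.

\begin{theorem}[Simon~\cite{Simon}]\label{thm:simon}
If $\A$ is unstable, then there is a formula $\phi(x,y,\bar z)$ with the following property. For every $n$, there are a tuple $\bar p$ and elements $a_0,\ldots,a_n,b_0,\ldots,b_n$ such that $\phi(a_i,b_j,\bar p)$ holds if and only if $j\le i$.
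\end{theorem}

\begin{theorem}[{Baldwin \& Shelah~\cite[Lemma~4.2.6]{BS}; see~\cite[Theorem~2.1]{Braunfeld}}]\label{thm:coding}
If $\A$ is stable but not monadically stable, then there is a formula $\psi(x,y,e,\bar z)$ with the following property. For every $n$, there are a tuple $\bar p$ and elements $a_i,b_j,c_{ij}$ for $i,j\in[n]$ such that $\psi(a_s,b_t,c_{ij},\bar p)$ holds if and only if $(s,t)=(i,j)$.
\end{theorem}

Both results are usually stated with an infinite configuration in some model of the theory. The finite versions above follow by elementary equivalence. For the algorithms we use the next two facts.

\begin{theorem}[Lachlan~\cite{Lachlan}, Bodor~\cite{Bodor}]\label{thm:bodor}
If $\A$ is $\omega$-categorical and monadically stable, then its automorphism group can be built, up to isomorphism of permutation groups, from the trivial group on one point by finitely many of the following steps:
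\begin{itemize}
\item take the direct product of two groups, acting on the disjoint union of their domains;
\item pass from a group $H$ on $E$ to the wreath product $H\wr\mathrm{Sym}(\N)$ on $\N\times E$;
\item pass to a larger permutation group on the same domain.
\end{itemize}
\end{theorem}

\begin{lemma}\label{lem:helly}
Let $\A$ be $\omega$-categorical and stable, and let $\phi_1(x,\bar y),\ldots,\phi_t(x,\bar y)$ be formulas. There is a number $h$ such that a finite set of formulas of the form $\phi_i(x,\bar b)$ has a common solution in $\A$ whenever each subset of size at most $h$ has one.
\end{lemma}

\begin{proof}
This is well known. We may assume that $t=1$, since each $\phi_i(x,\bar b)$ is an instance of the single formula $\bigwedge_j(z_j=z_0\to\phi_j(x,\bar y))$. If no $h$ exists, then the theory of $\A$ has the finite cover property, by definition. Shelah~\cite[Theorem~II.4.4]{Shelah} proved that a stable theory with this property has a formula $E(\bar x,\bar x',\bar z)$ which, for suitable values of $\bar z$, defines equivalence relations with arbitrarily large finite numbers of classes. The number of classes depends only on the orbit of $\bar z$, so this contradicts $\omega$-categoricity.
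\end{proof}

\subsection{Constraint Satisfaction and Structural Parameters}

An instance of $\CSP(\Gamma)$ consists of variables and constraints $R(v_1,\ldots,v_m)$ with $R\in\Gamma$, where variables may repeat. Its \emph{size} is the number of variables plus the number of constraints. The \emph{primal graph} joins two variables when they share a constraint, and the \emph{incidence graph} joins each constraint to its variables. Treewidth and vertex covers refer to the primal graph. An instance is \emph{planar} if its incidence graph is planar.

A \emph{$k$-expression} builds an instance whose variables carry labels from $[k]$. It may
\begin{enumerate}
\item create a variable with label $i$;
\item take the disjoint union of two instances;
\item change every label $i$ into $j$;
\item for $R\in\Gamma$ and labels $i_1,\ldots,i_m$, add all constraints $R(v_1,\ldots,v_m)$ in which each $v_j$ has label $i_j$;
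\item fuse all variables with label $i$ into one.
\end{enumerate}
The first four operations define clique-width. Fusion~\cite{CM} is included so that instances of treewidth $w$ have $(w+2)$-expressions for every arity. Our algorithm permits fusion and our lower bounds do not use it. \emph{Parameterized by clique-width} means that the input is a $k$-expression and the parameter is $k$.

Let $\cG$ be a class of graphs. \emph{Parameterized by distance to $\cG$} means that the input includes a set $X$ of variables whose deletion leaves a primal graph in $\cG$, and the parameter is $|X|$. We call $\cG$ \emph{admissible} if it contains the one-vertex graph and is closed under subgraphs and disjoint unions. Such a class has bounded treedepth exactly when it omits some path. The edgeless graphs give the vertex cover number, and here $X$ need not be supplied because it can be approximated within a factor of two.

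A problem is \emph{fixed-parameter tractable} (fpt) if it is solvable in $f(k)\cdot n^{O(1)}$ time for a computable $f$. A \emph{polynomial kernel} is a polynomial-time algorithm that returns an equivalent instance of size $k^{O(1)}$.

\section{The Main Algorithms}
\label{sec:algorithms}

\subsection{Clique-Width}

We first replace a monadically stable structure by a tree of finite height. For $c\ge1$ and $h\ge0$, let $T=[c]\times\N^h$. The two components of an element are its \emph{colour} and its \emph{address}. Let $G_h$ be the automorphism group of the rooted tree of all words over $\N$ of length at most $h$. It acts on $T$ by changing addresses. Two tuples lie in the same orbit exactly when they agree on all colours and on the length of the longest common prefix of every pair of addresses. Hence, each invariant relation has a finite description.

\begin{lemma}\label{lem:tree}
If $\A$ is $\omega$-categorical and monadically stable, then there are $c$, $h$ and a surjection $\pi:[c]\times\N^h\to D$ under which the preimage of every definable relation is $G_h$-invariant.
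\end{lemma}

\begin{proof}
Say that a group $H$ on $E$ is \emph{covered} if there is a surjection $\pi:[c]\times\N^h\to E$ such that for every $g\in G_h$ there is $\alpha\in H$ with $\pi\circ g=\alpha\circ\pi$. Automorphisms preserve definable relations, so it suffices to show that all groups built as in Theorem~\ref{thm:bodor} are covered.

The trivial group is covered, and so is any supergroup of a covered group. We can increase $h$ by letting $\pi$ ignore the last letter of the address. A direct product is therefore covered by using the same $h$ and disjoint sets of colours for its two factors. For the wreath product, put $\pi'(\gamma,iu)=(i,\pi(\gamma,u))$. Each $g\in G_{h+1}$ has the form $iu\mapsto\sigma(i)g_i(u)$ with $\sigma\in\mathrm{Sym}(\N)$ and $g_i\in G_h$. If $\alpha_i\in H$ corresponds to $g_i$, then $(i,e)\mapsto(\sigma(i),\alpha_i(e))$ corresponds to $g$.
\end{proof}

\begin{theorem}\label{thm:cw-alg}
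Let $\A$ be $\omega$-categorical and monadically stable, and let $\Gamma$ be a language over $\A$. There is a computable function $f$ such that $\CSP(\Gamma)$ is solvable in $f(k)\cdot n$ time on $k$-expressions of size $n$.
\end{theorem}

\begin{proof}
Add equality to $\Gamma$, and replace each fusion by equality constraints on all pairs of variables with the given label. Then replace each relation by its preimage under the map $\pi$ of Lemma~\ref{lem:tree}. Neither step affects satisfiability. We may thus assume that there are no fusions and that $\Gamma$ consists of relations on $T$ that are invariant under $G=G_h$. Let $r$ be the largest arity in $\Gamma$.

A \emph{block} is a finite set $S\subseteq[k]\times T$ of labelled values. We extend expressions by allowing blocks as leaves. The leaf $S$ creates one variable for each element of $S$, with the label of that element. It also imposes the condition that these variables take the values listed in $S$, up to a common element of $G$.

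For a nonempty word $u$, the \emph{branch} $S_u$ consists of the elements of $S$ whose address begins with $u$. Two words are \emph{siblings} if they differ in their last letter only. Nonempty branches $S_u$ and $S_{u'}$ are \emph{twins} if $u$ and $u'$ are siblings and $S_{u'}=gS_u$ for some $g\in G$.

\begin{claim}\label{cl:prune}
Let $S_{u_0},\ldots,S_{u_r}$ be pairwise twins and let $S'=S\setminus S_{u_0}$. Replacing a leaf $S$ by $S'$ in any extended expression does not change satisfiability.
\end{claim}

The replacement deletes variables, so it cannot destroy a solution. Conversely, take a solution of the instance with $S'$. After applying an element of $G$, we may assume that the variables of $S'$ take exactly the values listed in $S'$. Choose a sibling $u^*$ of $u_0$ that is not a prefix of any address in this solution. Give the variables of $S_{u_0}$ their listed values, with the prefix $u_0$ changed to $u^*$. Call these variables \emph{new} and all others \emph{old}. The condition imposed by $S$ now holds.

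Consider a constraint $R(v_1,\ldots,v_m)$ that contains a new variable. It has at most $r-1$ old variables, so some $u_j$ with $j\in[r]$ is not a prefix of any of their addresses. There is an element $g\in G$ that exchanges the subtrees below $u^*$ and $u_j$, fixes everything else, and maps the labelled values of the new variables onto $S_{u_j}$. Replace each new variable in the constraint by the corresponding variable of $S_{u_j}$. Corresponding variables start in the same leaf with the same label, so they always have equal labels. The operation that added $R(v_1,\ldots,v_m)$ therefore also added the modified constraint. That constraint has only old variables, so it is satisfied. Its tuple of values is the image of the original tuple under $g$. Since $R$ is invariant, the claim follows.

\medskip

Call a block \emph{reduced} if it has no $r+1$ pairwise twin branches. Put $N_0=2^{kc}$ and $N_{j+1}=(r+1)^{N_j}$. By induction on $j$, the parts of reduced blocks below words of length $h-j$ fall into at most $N_j$ classes under $G$, and each has at most $kc\prod_{i<j}rN_i$ elements. Taking $j=h$ bounds the size of a reduced block, and the number of reduced blocks up to $G$, by a computable function of $k$.

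For each subexpression $e$ of the input we compute a set $\mathcal R(e)$ of reduced blocks, listed up to $G$, with the following property.
\begin{itemize}
\item[$(*)$] For every extended expression $C[\cdot]$ with one hole, $C[e]$ is satisfiable if and only if $C[S]$ is satisfiable for some $S\in\mathcal R(e)$.
\end{itemize}
If $e$ creates a variable with label $i$, we take one singleton block with label $i$ for each colour. If $e$ adds constraints, we keep those blocks of its child that satisfy them. If $e$ changes a label, we change it in each block. If $e$ is the union of $e_1$ and $e_2$, we take all blocks $g_1S_1\cup g_2S_2$ with $S_i\in\mathcal R(e_i)$ and $g_i\in G$. Up to $G$, all letters in such a block are smaller than $|S_1|+|S_2|$, so these blocks can be enumerated. Finally, we reduce all blocks using Claim~\ref{cl:prune}.

Property $(*)$ follows by induction. At a union we apply it first to $e_1$ and then to $e_2$, and note that a solution gives the two leaves the values $g_1S_1$ and $g_2S_2$ for some $g_1,g_2$. At a union or a relabelling, two elements may become identical. The corresponding variables then have the same value and the same label, so all later operations treat them alike and one of them can be dropped.

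A single block is satisfiable, so the input $e$ is satisfiable if and only if $\mathcal R(e)\neq\varnothing$. The work at each node is bounded by a computable function of $k$.
\end{proof}

\subsection{Kernels}

In a stable structure, a variable can be eliminated using constraints of bounded arity, however many neighbours it has.

\begin{theorem}\label{thm:kernel-alg}
Let $\A$ be $\omega$-categorical and stable, and let $\cG$ be an admissible class that omits some path. For every language $\Gamma$ over $\A$, $\CSP(\Gamma)$ has a polynomial kernel parameterized by distance to $\cG$.
\end{theorem}

\begin{proof}
Let $X$ be the given set. Compute a depth-first search forest of the primal graph without $X$. It has a bounded number $d$ of levels, since $\cG$ omits a path. The variables of any one constraint that are outside $X$ lie on a common root-to-leaf path. We remove the levels one at a time, starting with the deepest, and maintain this property.

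Let $\Delta$ be the current language. Up to renaming, there are finitely many atomic $\Delta$-formulas with one distinguished variable. Let $h$ be the number that Lemma~\ref{lem:helly} gives for them. For a variable $v$ on the deepest level, let $C_v$ be the set of constraints containing $v$. Under every assignment to the other variables,
\[
\exists v\bigwedge C_v\quad\iff\quad\bigwedge_{C'\subseteq C_v,\ |C'|\le h}\ \exists v\bigwedge C'.
\]
Delete $v$ and $C_v$, and add each conjunct on the right as a single constraint, possibly of arity zero. Its variables are ancestors of $v$ or members of $X$. No constraint contains two variables of the deepest level, so all of them can be treated simultaneously. The new constraints come from a finite language $\Delta'$ over $\A$ that depends only on $\Delta$, and the instance grows polynomially.

After $d$ rounds we have, in polynomial time, an equivalent instance on the variables $X$ over a fixed finite language. Once duplicates are removed, it has $(|X|+2)^{O(1)}$ constraints. Each of them is defined by an existentially quantified conjunction of boundedly many $\Gamma$-constraints. Substituting these definitions, with fresh quantified variables, gives an equivalent instance of $\CSP(\Gamma)$ of polynomial size. We return it with all its variables as the deletion set.
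\end{proof}

\subsection{Planar and Minor-Free Instances}

The third algorithm is that of Dabrowski et al. Only its running time needs to be analysed.

\begin{theorem}\label{thm:planar-alg}
Let $\A$ be finitely homogeneous and NIP, and assume that it can be tested in polynomial time whether a finite structure embeds into $\A$. For every language $\Gamma$ over $\A$, $\CSP(\Gamma)$ is solvable in $2^{O(w\log w)}\cdot n^{O(1)}$ time on instances of size $n$ and treewidth $w$. In particular, it is solvable in $2^{O(\sqrt n\log n)}$ time if the incidence graph excludes a fixed minor.
\end{theorem}

\begin{proof}
Let $r\ge2$ bound the arities in $\A$. By homogeneity, an orbit of $m$-tuples is determined by the atomic formulas, including equalities, that hold on it. These orbits are the complete certificates of~\cite{DJOO}. If they can be listed in $\tau(m)$ time, then the algorithm in~\cite[Section~3]{DJOO} runs in $(w\cdot\tau(w+1))^{O(1)}\cdot n$ time on a tree decomposition of width $w$. A decomposition of at most twice the optimal width, plus one, can be found in $2^{O(w)}\cdot n$ time~\cite{Korhonen}. It thus suffices to show that $\tau(m)=2^{O(m\log m)}$.

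Since $\A$ is NIP, each atomic formula $\phi(x,\bar y)$ defines a family of sets $\{\bar b\mid\phi(a,\bar b)\}$, for $a\in D$, of finite VC-dimension. By the Sauer--Shelah lemma~\cite{Sauer}, this family has $m^{O(1)}$ traces on the tuples over any $m$ elements. Hence each orbit of $m$-tuples extends to $m^{O(1)}$ orbits of $(m+1)$-tuples, and the number $g(m)$ of orbits is $2^{O(m\log m)}$.

For $m>r$, each atomic formula on $v_1,\ldots,v_m$ misses one of $v_1,\ldots,v_{r+1}$. An orbit of $m$-tuples is therefore determined by $r+1$ orbits of $(m-1)$-tuples. We list the orbits by testing these $g(m-1)^{r+1}$ candidates, each in polynomial time. This gives the bound on $\tau$.

Graphs that exclude a fixed minor have treewidth $O(\sqrt n)$~\cite{AST}. Replacing each constraint in a bag by its variables turns a decomposition of the incidence graph into one of the primal graph, and multiplies the width by a constant.
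\end{proof}

\section{Matching Lower Bounds}
\label{sec:lower}

We now show that each algorithm fails as soon as $\A$ crosses the corresponding dividing line. This section assumes neither $\omega$-categoricity nor homogeneity. The model-theoretic configurations are used only to construct solutions, and the converse directions follow from the constraints alone.

\subsection{Clique-Width}

We describe expressions as \emph{sweeps}. A sweep creates variables one at a time. At each moment, boundedly many variables are \emph{active}, and every other variable lies in one of boundedly many \emph{pools}. The sweep may move an active variable into a pool. It may also add a constraint in which each argument is either an active variable or ranges over all current members of a pool. Giving one label to each pool and each active variable turns a sweep into a $k$-expression with $k$ bounded.

A sweep cannot return to an individual variable once that variable has entered a pool. The next lemma shows that it can nevertheless recover the \emph{value} stored at a given index.

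\begin{lemma}\label{lem:address}
Let $\A$ not be monadically stable. There is a language over $\A$ for which, given $n$, one can construct in polynomial time an \emph{opening}, a \emph{closing} and, for each $i\in[n]$, a \emph{probe of index $i$}. These are pieces of a sweep whose bounds do not depend on $n$. Each probe creates fresh variables and leaves exactly one of them, its \emph{output}, active. For any sequence of probes placed between the opening and the closing, the following hold.
\begin{enumerate}[(i)]
\item In every solution, probes of the same index have equal outputs.
\item There are distinct $d_1,\ldots,d_n\in D$ and a solution in which every probe of index $i$ has output $d_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Either Theorem~\ref{thm:simon} or Theorem~\ref{thm:coding} applies. In both cases the opening creates the variables $\bar z$, which stay active throughout and which we omit from the notation. For (ii) they take the values $\bar p$.

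\medskip\noindent
\emph{Case 1: $\A$ is unstable.} Let $\phi$ be as in Theorem~\ref{thm:simon}. The opening creates $y_1,\ldots,y_n$. Each is required to differ from all members of a pool $Y$ and is then moved into $Y$. A probe of index $i$ creates its output $u$ and then $x_0,\ldots,x_n$ in this order. Write $\delta_j(y)$ for $\phi(x_j,y)\wedge\neg\phi(x_{j-1},y)$. For all $y,y'\in Y$ and $j\in[n]$, the probe adds
\begin{gather*}
\neg\phi(x_0,y),\qquad \phi(x_n,y),\qquad \phi(x_{j-1},y)\to\phi(x_j,y),\\
\delta_j(y)\wedge\delta_j(y')\to y=y',\qquad \delta_i(y)\to u=y.
\end{gather*}
Only two of the $x_j$ need to be active at a time, and each ends up in a pool $X$. For all $x,x'\in X$ and $y,y'\in Y$, the closing adds
\[
\phi(x,y)\wedge\phi(x',y')\to\phi(x,y')\vee\phi(x',y).
\]

Fix a solution and let $N(x)=\{y\in Y\mid\phi(x,y)\text{ holds}\}$. The $n$ members of $Y$ have distinct values. Within a probe, the sets $N(x_j)$ grow from $\varnothing$ to $Y$ in $n$ steps, gaining at most one member per step. Thus $|N(x_j)|=j$. The closing says that any two sets $N(x)$ are comparable under inclusion, so $N(x_j)$ is the same in all probes. The output has the value of the unique member of $N(x_i)\setminus N(x_{i-1})$, which proves (i). For (ii), assign $a_j$ to every $x_j$ and $b_j$ to $y_j$, and put $d_i=b_i$.

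\medskip\noindent
\emph{Case 2: $\A$ is stable.} Let $\psi$ be as in Theorem~\ref{thm:coding}. The opening creates a variable $x_*$ that stays active. A probe of index $i$ creates $x_1$ with the constraint $x_1=x_*$. For $j=1,\ldots,i-1$ it then creates $y_j,e_j,f_j,x_{j+1}$ and adds
\[
\psi(x_j,y_j,e_j),\qquad\psi(x_{j+1},y_j,f_j).
\]
Its output $u$ is constrained by $u=x_i$. The other variables go to pools $X$, $Y$, $E$ and $F$ according to their names. For all $x,x'\in X$, $y,y'\in Y$, $e,e'\in E$ and $f,f'\in F$, the closing adds
\begin{align*}
\psi(x,y,e)\wedge\psi(x,y',e')&\to y=y',\\
\psi(x,y,f)\wedge\psi(x',y,f')&\to x=x'.
\end{align*}

In a solution, any two probes agree on $x_1$. If they agree on $x_j$, then the first closing constraint makes them agree on $y_j$, and the second makes them agree on $x_{j+1}$. This proves (i). For (ii), assign $a_1$ to $x_*$, and assign $a_j,b_j,c_{jj},c_{j+1,j}$ to $x_j,y_j,e_j,f_j$, respectively. Now $\psi(a_s,b_t,c_{jj})$ implies $t=s$, and $\psi(a_s,b_t,c_{j+1,j})$ implies $s=t+1$. Hence the closing constraints hold, and we can put $d_i=a_i$.
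\end{proof}

\begin{theorem}\label{thm:cw-hard}
If $\A$ is not monadically stable, then there are a language $\Gamma$ over $\A$ and a constant $k$ such that $\CSP(\Gamma)$ is \NP-hard on $k$-expressions.
\end{theorem}

\begin{proof}
Take a $3$-CNF formula with variables numbered $1,\ldots,n-2$, and start with the opening from Lemma~\ref{lem:address}. For each clause $C$, run one probe for each literal $\ell$, using the number of its variable as the index. Call the output $u_\ell$. Create variables $p_C$ and $q_C$ and add the constraint
\[
\bigvee_{\ell\in C\text{ positive}}p_C=u_\ell\ \ \vee\bigvee_{\ell\in C\text{ negative}}q_C=u_\ell.
\]
Move $p_C$ to a pool $P$, $q_C$ to a pool $Q$, and the outputs to an unused pool. Finish with the closing and with $p\neq q$ for all $p\in P$ and $q\in Q$. This is a sweep over a fixed finite language.

Given a solution, make variable $i$ true if the common output of the probes of index $i$ is the value of some member of $P$. A disjunct $p_C=u_\ell$ makes the positive literal $\ell$ true. A disjunct $q_C=u_\ell$ means that no member of $P$ has this value, so the negative literal $\ell$ is true. Hence the formula is satisfied.

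Conversely, take a satisfying assignment and the solution from part (ii) of the lemma. Choose a true literal in each clause $C$, say on variable $i$. Assign $(d_i,d_n)$ to $(p_C,q_C)$ if the literal is positive, and $(d_{n-1},d_i)$ if it is negative. No value is then used in both $P$ and $Q$.
\end{proof}

\subsection{Kernels}

In an unstable structure, a single variable can select a literal from a clause of any length.

\begin{theorem}\label{thm:kernel-hard}
Let $\cG$ be admissible, and assume that $\A$ is unstable or that $\cG$ contains all paths. Unless $\NP\subseteq\coNPpoly$, there is a language $\Gamma$ over $\A$ such that $\CSP(\Gamma)$ has no polynomial kernel parameterized by distance to $\cG$.
\end{theorem}

\begin{proof}
Unless $\NP\subseteq\coNPpoly$, satisfiability of CNF formulas with $n$ variables cannot be reduced in polynomial time to instances of size $n^{O(1)}$ of any problem~\cite{FS}. It thus suffices to translate such a formula into an instance with a deletion set $X$ of size $O(n)$. We may assume that no clause contains complementary literals.

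Put variables $s_0,\ldots,s_n$ into $X$, and read $s_i=s_0$ as saying that variable $i$ is true. For a clause $C$, let $\lambda^C_i$ be $s_i=s_0$ if variable $i$ occurs positively in $C$, $s_i\neq s_0$ if it occurs negatively, and $\bot$ if it does not occur. We define formulas $\theta^C_0,\ldots,\theta^C_n$ as follows.
\begin{itemize}
\item If $\A$ is unstable, take $\phi$ from Theorem~\ref{thm:simon} and add $\bar z,x_0,\ldots,x_n$ to $X$. Give each clause one variable $v_C$ and let $\theta^C_i$ be $\phi(x_i,v_C,\bar z)$.
\item Otherwise, give each clause variables $v^C_0,\ldots,v^C_n$ and let $\theta^C_i$ be $v^C_i=s_0$.
\end{itemize}
For every clause $C$ and every $i\in[n]$, add the constraints
\[
\neg\theta^C_0,\qquad\theta^C_n,\qquad(\neg\theta^C_{i-1}\wedge\theta^C_i)\to\lambda^C_i.
\]
Deleting $X$ leaves an edgeless graph in the first case and a disjoint union of paths in the second. In either case the remainder is in $\cG$.

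In a solution, the sequence $\theta^C_0,\ldots,\theta^C_n$ changes from false to true at some $i$, so $C$ has a true literal. Conversely, encode a satisfying assignment in $s_0,\ldots,s_n$, and suppose that variable $j$ satisfies $C$. It suffices to make $\theta^C_i$ true exactly for $i\ge j$. This is immediate in the second case. In the first case, assign $\bar p$ to $\bar z$, $a_i$ to $x_i$, and $b_j$ to $v_C$.
\end{proof}

\subsection{Planar Instances}

With the independence property, $m$ row tuples and $m$ column tuples store an arbitrary $m\times m$ matrix. Permuting the rows moves $m^2$ bits at the cost of only $O(m^2)$ crossings. Logarithmically many such steps suffice to route the bits arbitrarily.

\begin{theorem}\label{thm:planar-hard}
If $\A$ has the independence property, then there is a language $\Gamma$ over $\A$ such that $\CSP(\Gamma)$ cannot be solved in $2^{o(n/\log n)}$ time on planar instances of size $n$, unless the ETH fails.
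\end{theorem}

\begin{proof}
Let $\phi(\bar x,\bar y)$ witness the independence property. Consider a $3$-CNF formula with at most $N$ variables and at most $N$ clauses, in which each variable occurs at most four times. By the sparsification lemma~\cite{IPZ} and the usual splitting of variables, the ETH rules out deciding such formulas in $2^{o(N)}$ time.

Let $m=2^\ell$ be the least power of two with $m^2\ge4N$. A \emph{cell} is a pair $(s,t)$ of words in $\{0,1\}^\ell$, called its row and column. For $i\in[\ell]$, an \emph{$i$-pair} consists of two words that differ exactly in position $i$, and an \emph{$i$-square} is a product of two $i$-pairs. For each $i$, the $i$-squares partition the cells.

Give each propositional variable its own $1$-square, and give each of its occurrences a different \emph{source} cell in that square. Independently, give each clause its own $1$-square, and give each occurrence in the clause a different \emph{target} cell there. Let $\rho$ be a permutation of the cells that maps each source to its target. By the theorem of Bene\v s~\cite{Benes}, we can compute a factorisation $\rho=\rho_L\circ\cdots\circ\rho_1$ with $L=4\ell-1$, where each permutation $\rho_j$ leaves all but one of the $2\ell$ positions unchanged. In particular, there is an $i_j\in[\ell]$ such that $\rho_j$ maps every $i_j$-square onto itself.

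For $0\le j\le L$, \emph{layer} $j$ consists of fresh tuples of variables $\bar x^j_s$ and $\bar y^j_t$, one for each row and each column. Write $\beta_j(s,t)$ for $\phi(\bar x^j_s,\bar y^j_t)$. The constraints are grouped into \emph{boards}.
\begin{itemize}
\item Board $0$ has one constraint for each propositional variable. It says that $\beta_0$ is constant on the square of that variable.
\item Board $j\in[L]$ has one constraint for each $i_j$-square. It says that $\beta_j(\rho_j(q))\leftrightarrow\beta_{j-1}(q)$ for the four cells $q$ of the square.
\item Board $L+1$ has one constraint for each clause. It says that the values of $\beta_L$ at the targets satisfy the clause.
\end{itemize}
Each constraint is a Boolean combination of at most eight instances of $\phi$, so a fixed finite language suffices.

\begin{claim}\label{cl:boards}
This instance is satisfiable if and only if the formula is.
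\end{claim}

In a solution, $\beta_0$ defines a truth assignment and $\beta_L\circ\rho=\beta_0$, so this assignment satisfies all clauses. Conversely, a satisfying assignment gives matrices $\beta_0,\ldots,\beta_L$ that meet all the conditions. Different layers share no variables, so the independence property lets us realise each matrix separately.

\medskip

A \emph{wire drawing} of an instance represents each constraint by a point in the plane. It represents each variable by a tree, its \emph{wire}, which has the points of its constraints among its leaves. Away from these points, wires meet only in finitely many simple crossings.

\begin{claim}\label{cl:wires}
A wire drawing with $O(N\log N)$ crossings can be constructed in polynomial time.
\end{claim}

Place the boards in disjoint vertical strips, in order from left to right. All constraints of one board belong to $i$-squares for the same $i$, and they involve at most two layers. For each $i$-pair of rows, draw the boundedly many variables of these rows and layers as a narrow bundle of parallel segments across the strip. Do the same for each $i$-pair of columns. Let the row bundles descend and the column bundles ascend, so that each row bundle crosses each column bundle once. Put each constraint next to the crossing of its two bundles, and attach it to its wires with $O(1)$ further crossings. Each strip then contains $O(m^2)$ crossings.

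Layer $j$ occurs only in boards $j$ and $j+1$. Join the two segments of each of its $O(m)$ variables by a straight segment between the two strips, in general position. This adds $O(m^2)$ crossings per layer. The total is $O(m^2L)=O(N\log N)$, as claimed.

\medskip

Finally, cut the wires at all crossings and give each resulting piece its own variable. Each original constraint uses the pieces that reach its point. At each crossing, place the constraint $u=u'\wedge v=v'$, where $u,u'$ are the adjacent pieces of one wire and $v,v'$ are those of the other. All pieces of a wire are forced to be equal, so satisfiability is unchanged. Contracting each piece to a point shows that the incidence graph is planar. The size is $n=O(N\log N)$, so a $2^{o(n/\log n)}$ algorithm would decide the formula in $2^{o(N)}$ time.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{The Classification}

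\begin{corollary}\label{cor:main}
Let $\A$ be $\omega$-categorical, and let $\Gamma$ range over the languages over $\A$.
\begin{enumerate}
\item Assume $\Ptime\neq\NP$. Every $\CSP(\Gamma)$ is fpt parameterized by clique-width if and only if $\A$ is monadically stable.
\item Assume $\NP\not\subseteq\coNPpoly$, and let $\cG$ be admissible. Every $\CSP(\Gamma)$ has a polynomial kernel parameterized by distance to $\cG$ if and only if $\A$ is stable and $\cG$ omits some path.
\item Assume the ETH. Let $\A$ be finitely homogeneous with a polynomial-time embedding test, and let $\cG$ be a proper minor-closed class of unbounded treewidth. Every $\CSP(\Gamma)$ is solvable in $2^{O(\sqrt n\log n)}$ time on instances with incidence graph in $\cG$ if and only if $\A$ is NIP.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:cw-alg} and~\ref{thm:cw-hard}, Theorems~\ref{thm:kernel-alg} and~\ref{thm:kernel-hard}, and Theorems~\ref{thm:planar-alg} and~\ref{thm:planar-hard}. In the last case, $\cG$ contains all planar graphs by the excluded grid theorem~\cite{RS}.
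\end{proof}

Table~\ref{tb:examples} places some common base structures in this classification. We use the representations of the calculi from~\cite{DJOO}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
Base structure & Clique-width & Kernel & Planar\\
\hline\hline
Finite structures, $(\N;=)$ & yes & yes & yes\\
$\N^2$ with ``same row'' and ``same column'' & no & yes & yes\\
$(\mathbb Q;<)$, phylogeny & no & no & yes\\
Allen, Block Algebra, Cardinal Directions & no & no & yes\\
RCC5, RCC8, partial-order time & no & no & no\\
\hline
\end{tabular}
\caption{Whether all languages over the structure admit the three algorithms, under the assumptions of Corollary~\ref{cor:main}. Kernels are for the vertex cover number.}
\label{tb:examples}
\end{table}

The structures in the first row are the basic examples of monadic stability. The second is interpretable in $(\N;=)$ and hence stable, but a unary relation on it encodes an arbitrary bipartite graph. The structures in the next two rows order an infinite set, using one parameter in the case of phylogeny. They have $2^{O(m\log m)}$ orbits of $m$-tuples, which excludes the independence property. In the last row, the part-of relation or the order realises every bipartite graph.

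\subsection{Binary Calculi}

The hard languages of Section~\ref{sec:lower} contain relations of higher arity. We now adapt the constructions to the usual \emph{networks}, whose constraints are unions of binary basic relations.

\begin{proposition}\label{prop:cdc}
Satisfiability of networks in the Cardinal Direction Calculus, Allen's Interval Algebra and the Block Algebra is \NP-hard on $k$-expressions for a constant $k$. Unless $\NP\subseteq\coNPpoly$, it has no polynomial kernel in the vertex cover number.
\end{proposition}

\begin{proof}
By~\cite[Section~4]{DJOO}, cardinal direction networks translate into the other two calculi one relation at a time, so we consider only the former. We use a gadget from the same source. Take variables $c_1,\ldots,c_t$ and $h_1,\ldots,h_{t-1}$ with $c_i\{\mathrm{SW}\}c_{i+1}$, $h_i\{\mathrm N\}c_i$ and $h_i\{\mathrm W\}c_{i+1}$. Then the constraints
\[
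v\{=,\mathrm{NE}\}c_1,\quad v\{=,\mathrm{SW}\}c_t,\quad v\{\mathrm{SW},=,\mathrm{NE}\}c_i,\quad\neg(v\{\mathrm{SE}\}h_i),
\]
taken for all $i$, hold exactly when $v\in\{c_1,\ldots,c_t\}$. We say that $v$ is \emph{selected} from $c_1,\ldots,c_t$. A sweep can impose this if it keeps the $c_i$ in one pool, the $h_i$ in another, and active copies of $c_1$ and $c_t$.

For hardness, we reduce from $3$-SAT with $n$ variables in which each clause is entirely positive or entirely negative~\cite{Gold}. Build the gadget with $t=n$. For each clause, select $x_1,\ldots,x_n$ from $c_1,\ldots,c_n$ and require $x_j\{\mathrm{SW}\}x_{j+1}$. This forces $x_j=c_j$. Keep active those $x_j$ whose index occurs in the clause, and select a new variable from them using a second gadget. Put it into a pool $P$ if the clause is positive and into a pool $Q$ otherwise. Finally, require $p\neq q$ for all $p\in P$ and $q\in Q$. As in Theorem~\ref{thm:cw-hard}, the network is satisfiable if and only if the formula is.

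For the kernel bound, take a CNF formula with $n$ variables and build the gadget with one $c_\ell$ for each of the $2n$ literals. Select $s_i$ from the two literals of variable $i$, and read it as the false one. For each clause $C$, select $v_C$ from all the $c_\ell$. Require it to differ from every $s_i$ and from every $c_\ell$ with $\ell\notin C$. This is possible exactly when $C$ has a true literal. The variables other than the $v_C$ form a vertex cover of size $O(n)$, and we conclude as in Theorem~\ref{thm:kernel-hard}.
\end{proof}

A graph is \emph{$1$-planar} if it can be drawn with at most one crossing on each edge. Such graphs have treewidth $O(\sqrt n)$~\cite{GB}, so $1$-planar networks in the three calculi above are solvable in $2^{O(\sqrt n\log n)}$ time. The region calculi behave differently. The second part of the next result also answers the question of Dabrowski et al.

\begin{proposition}\label{prop:rcc}
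Unless the ETH fails, satisfiability of RCC5 networks and of RCC8 networks cannot be decided
\begin{enumerate}
\item in $2^{o(n/\log n)}$ time when the primal graph is $1$-planar, or
\item in $2^{o(w^2)}\cdot n^{O(1)}$ time when it has treewidth $w$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each RCC5 relation is a union of RCC8 relations, so we consider RCC5. Write $\subset$ for proper part and $\subseteq$ for part. Call two regions \emph{nested} if one is a proper part of the other.

Let $X$ and $Y$ be disjoint sets of variables, and let $\Phi$ be a CNF formula whose propositional variables are pairs in $X\times Y$. Consider a clause whose literals concern the pairs $(x_1,y_1),\ldots,(x_q,y_q)$. By repeating literals we may assume $q\ge3$. Add fresh variables $t_i,v_i$ for $i\in[q]$, put $t_{q+1}=t_1$, and require for every $i$ that
\begin{itemize}
\item $t_i,t_{i+1}$ are nested, and $t_i,v_i$ are nested;
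\item $x_i\subseteq t_i$ and $v_i\not\subseteq t_{i+1}$;
\item $v_i\subseteq y_i$ if literal $i$ is positive, and $v_i$ is disjoint from $y_i$ otherwise.
\end{itemize}

\begin{claim}\label{cl:rcc}
The network formed by these gadgets is satisfiable if and only if $\Phi$ is.
\end{claim}

Given a solution, make $(x,y)$ true when $x\subseteq y$. In each gadget, $t_i\subset t_{i+1}$ for some $i$, since $\subset$ has no cycles. Then $v_i\subset t_i$ is impossible, so $x_i\subseteq t_i\subset v_i$. Hence $x_i$ is part of $y_i$ or disjoint from it, according to the sign of literal $i$, and this literal is true.

Conversely, take a satisfying assignment. We use nonempty finite sets as regions, which can be realised by taking pairwise disjoint closed discs for their elements. Start with the set $\{x\}$ for $x\in X$, and the set $\{*\}\cup\{x\mid(x,y)\text{ is true}\}$ for $y\in Y$. In each gadget, rotate the indices so that literal $q$ is true. Take fresh elements $p_1,\ldots,p_q$, and add $p_i$ to the set of $y_i$ if literal $i$ is positive. For $i<q$, put
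\[
t_q=\{x_q\},\quad v_q=\{x_q,p_q\},\quad t_i=t_{i+1}\cup\{x_i,p_i\},\quad v_i=\{p_i\}.
\]
All constraints of the gadget hold. The element $p_i$ lies in no set $v$ other than $v_i$, so adding it to $y_i$ violates no other constraint. This proves the claim.

\medskip

For part~2, take a $3$-CNF formula with $N$ variables and identify them with distinct pairs, where $|X|=|Y|=\lceil\sqrt N\rceil$. Deleting $X\cup Y$ from the network leaves components with six variables each. Thus $w=O(\sqrt N)$, and the assumed algorithm would contradict the ETH.

For part~1, take the boards from the proof of Theorem~\ref{thm:planar-hard} with single variables $x^j_s$ and $y^j_t$. Regard $\beta_j(s,t)$ as the propositional variable $(x^j_s,y^j_t)$, and write each constraint as boundedly many clauses. By Claim~\ref{cl:rcc} and the argument for Claim~\ref{cl:boards}, the resulting network is equivalent to the original formula. In the drawing of Claim~\ref{cl:wires}, replace each constraint point by its gadgets, drawn in a small disc with $O(1)$ crossings. Turn each wire into a tree of copies of its variable joined by equality constraints. Subdivide edges with further equal copies until none is crossed twice. The result is a $1$-planar network of size $O(N\log N)$.
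\end{proof}

\section{Discussion and Future Research}

Corollary~\ref{cor:main} concerns all languages over a structure at once. A classification of individual languages is a different task, since it must also recognise the languages that are solvable in polynomial time on all instances. The temporal languages would be a natural first case.

Our two proofs of Lemma~\ref{lem:address} use clique-width in different ways. Case~2 builds an instance of bounded pathwidth and adds a few global constraints at the very end. Case~1 constrains individual variables against a pool throughout the sweep. It would be interesting to know when bounded treewidth together with global constraints of the first kind remains tractable. We suspect that the dividing line is monadic NIP, which would separate $(\mathbb Q;<)$ and phylogeny from Allen's Interval Algebra.

Some quantitative questions also remain. The function $f$ in Theorem~\ref{thm:cw-alg} is a tower of exponentials whose height depends on $\A$, and we do not know whether this is necessary. Theorem~\ref{thm:planar-alg} uses finite homogeneity, so the planar dividing line for general $\omega$-categorical structures is open. Finally, Proposition~\ref{prop:rcc} relies on crossings. It leaves open whether binary RCC8 networks with a planar primal graph can be solved in $2^{O(\sqrt n\log n)}$ time.

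\end{document}
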